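# The Back-Propagation ODE Can Circle Forever under Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Back-propagation with a small constant learning rate follows the gradient flow of the mean square error. We ask when the bounded paths of this flow converge. For three standard Gaussian inputs and one hyperbolic tangent hidden unit, we construct a smooth bounded target for which every path is bounded and almost every path accumulates on a whole circle of global minima. In the other direction, a condition on the moments of the inputs forces all bounded paths to converge, for logistic, hyperbolic tangent and arctangent networks of any depth and all square integrable targets. For rotationally invariant log-concave input densities $p(|x|)$ on $\mathbb R^3$ the two results meet: convergence of bounded paths is guaranteed exactly when $\int^\infty r^{-2}\log\log(1/p(r))\,dr=\infty$.

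## 1 Introduction

The ODE method reduces the study of a learning algorithm to that of a differential equation. To learn where the weights end up, one must then know whether the solutions of this equation have limits. We show that for back-propagation the answer depends on the extreme tails of the inputs, and that Gaussian tails are too heavy.

For a network with output $F(x,\theta)$ and training patterns $(x_n,y_n)$, back-propagation with learning rate $\epsilon$ is

$$\theta^\epsilon_{n+1}=\theta^\epsilon_n+\epsilon\,\nabla F(x_n,\theta^\epsilon_n)\,\bigl(y_n-F(x_n,\theta^\epsilon_n)\bigr).\tag{1}$$

Kuan & Hornik (1990, corollary 1) treat stationary ergodic patterns with finite fourth moments. They prove that on bounded time intervals, as $\epsilon\to0$, the interpolated weights approach the solution of

$$\dot\theta=-\nabla\Phi(\theta),\qquad \Phi(\theta)=\tfrac12\,\mathbf E\,|y-F(x,\theta)|^2.\tag{2}$$

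They note that bounded level sets would make the *set* of equilibria globally attractive. Since level sets are often unbounded, they warn against assuming that most paths converge to a local minimum. Paths can indeed escape to infinity (Gallon, Jentzen & Lindner, 2022). The question left is whether, once escape is excluded, attraction to a set can be improved to convergence to a point.

Bounded gradient paths of analytic functions converge (Łojasiewicz, 1984), and Tadić (2015) and Dereich & Kassing (2021) extend this to stochastic gradient methods. Dereich and Kassing verify that $\Phi$ is analytic when the activations are analytic and the patterns have compact support. For smooth functions there are classical spiral counterexamples (Curry, 1944; Palis & de Melo, 1982; Absil, Mahony & Andrews, 2005). Isobe (2023, proposition 6.3) gives a nonconvergent flow in an infinite-dimensional model of deep learning. In these examples one is free to design the objective or the model. Here the network, the loss and the input law are all given, and only the target can be chosen. We know of no earlier bounded nonconvergent path in this setting.

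Section 2 states the counterexample and a convergence theorem for unbounded inputs. Section 3 combines them into an exact threshold and draws the consequence for (1). The two theorems are proved in the appendix.

## 2 Convergence of the solution paths

Since $\Phi\ge0$ decreases along (2), solutions exist for all $t\ge0$.

**Definition.** *The limit set of a solution is the set of all limits of sequences $\theta(t_j)$ with $t_j\to\infty$.*

Our example uses the single hidden layer network of Kuan & Hornik (1990) with three inputs, one hidden unit and a linear output:

$$F(x,\theta)=\beta\tanh(\alpha\cdot x),\qquad \theta=(\alpha,\beta)\in\mathbb R^3\times\mathbb R.\tag{3}$$

We impose two conditions on the inputs.

**[B 1]** *$x\in\mathbb R^3$ has density $p(|x|)$, where $p$ is positive, continuous and nonincreasing, and $\mathbf E|x|^4<\infty$.*

**[B 2]** $\displaystyle\int_1^\infty r^{-2}\log^+\log^+\frac1{p(r)}\,dr<\infty.$

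Both hold for the standard Gaussian law, and even for $p(r)\propto\exp(-\exp(r^a))$ with $0<a<1$.

**Theorem 1.** *Assume [B 1] and [B 2]. There is a $C^\infty$ function $m:\mathbb R^3\to[-1,1]$ such that the following holds for the network (3) and every square integrable target with $\mathbf E(y\mid x)=m(x)$.*

*(a) The global minimizers of $\Phi$ form two circles $Z$ and $-Z$, where*
$$Z=\{\,|\alpha|=1,\ \alpha_1=1-\delta,\ \beta=\beta_*\,\},\qquad 0<\delta<1,\quad\beta_*>0.$$
*The level sets $\{\Phi\le N\}$ are compact for $N$ near the minimum value.*

*(b) Every solution of (2) is bounded.*

*(c) For Lebesgue almost every initial value in $\mathbb R^4$, the limit set is all of $Z$ or all of $-Z$. The vector $\alpha(t)$ winds infinitely often around the first coordinate axis.*

One may take the noiseless target $y=m(x)$, or labels $y=\pm1$ with $\mathbf P(y=1\mid x)=(1+m(x))/2$. Distinct points of $Z$ give networks with distinct decision boundaries, so the motion is visible in the outputs. Since the paths have infinite length, $\Phi$ satisfies no Łojasiewicz inequality near $Z$. The function $m$ is constructed for the purpose, and the theorem makes no claim about typical targets.

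For the converse we allow any input dimension. Write $\|x\|_j=(\mathbf E|x|^j)^{1/j}$.

**[C 1]** *$F(x,\theta)=\mathcal G(\psi_1(\ell_1),\dots,\psi_q(\ell_q),\theta)$. Here each $\ell_h$ is a linear or affine function of $x$ whose coefficients are components of $\theta$, each $\psi_h$ extends to a bounded holomorphic function on a strip around the real axis, and $\mathcal G$ is real analytic.*

**[C 2]** *$\mathbf E|y|^2<\infty$, all moments of $x$ are finite, and $\sum_{j\ge1}1/(j\,\|x\|_j)=\infty$.*

Condition [C 1] covers layered networks of any depth with logistic, hyperbolic tangent or arctangent hidden units and analytic output functions. Condition [C 2] allows unbounded inputs with $\|x\|_j=O(\log j)$.

**Theorem 2.** *Assume [C 1] and [C 2]. Near every $\theta^*$ there is an inequality*
$$|\nabla\Phi(\theta)|\ge c\,|\Phi(\theta)-\Phi(\theta^*)|^{\vartheta},\qquad c>0,\quad 0<\vartheta<1.$$
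*Every bounded solution of (2) has finite length and converges to an equilibrium.*

The two theorems have a common source. An input of size $r$ contributes to $\Phi$ a term that is analytic only in a complex neighborhood of width about $1/r$. On the sphere $|\alpha|=1$, such inputs can produce a spherical harmonic of degree $n$ with amplitude about $p(r)e^{-Cn/r}$. Under [B 2] these amplitudes suffice to build a spiral valley. Under [C 2], $\Phi$ lies in a quasianalytic class, where such a valley is impossible. Integrals of the type [B 2] are classical in the theory of quasianalyticity (Levinson, 1940).

## 3 Applications

### 3.1 The threshold for log-concave inputs

**Corollary 1.** *Let $x\in\mathbb R^3$ have a rotationally invariant log-concave density $p(|x|)$. Bounded solutions of (2) converge for all networks satisfying [C 1] and all square integrable targets if and only if*

$$\int_1^\infty r^{-2}\log^+\log^+\frac1{p(r)}\,dr=\infty.\tag{4}$$

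*If (4) fails, the conclusions of theorem 1 hold.*

If (4) fails, then $p$ is positive everywhere, and [B 1] and [B 2] hold. If $x$ is bounded, then (4) and [C 2] both hold. It remains to derive [C 2] from (4) when $p>0$.

The function $h=\log(p(0)/p)$ is convex with $h(0)=0$. Define $r_j$ by $h(r_j)=j$. Then $r_j\le jr_1$, and $h(r)\ge jr/r_j$ for $r\ge r_j$. Hence

$$\mathbf E|x|^j\le r_j^j+4\pi p(0)\,(j+2)!\,(r_j/j)^{j+3}\le(1+Cj^2)\,r_j^j ,$$

so that $\|x\|_j\le Cr_j$. Finally,

$$\sum_j\frac1{jr_j}=\int_0^\infty r^{-2}\sum_{j\le h(r)}\frac1j\,dr\ge\int_1^\infty r^{-2}\log^+h(r)\,dr=\infty .$$

Theorem 2 now applies. In particular, within the family $p(r)\propto\exp(-\exp(r^a))$, convergence of bounded paths is guaranteed exactly for $a\ge1$.

### 3.2 Constant learning rates

**Corollary 2.** *Let the patterns be stationary and ergodic, with finite fourth moments and with a marginal law as in theorem 1. For almost every nonrandom $\theta_0$, one of the circles $\pm Z$ has the following property. For each of its points $\theta^*$, there are deterministic $n(\epsilon)$ with $\epsilon\, n(\epsilon)\to\infty$ such that $\theta^\epsilon_{n(\epsilon)}\to\theta^*$ in probability as $\epsilon\to0$.*

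To see this, choose $t_j\to\infty$ with $\theta(t_j)\to\theta^*$. By Kuan & Hornik (1990, theorem and corollary 1), $\theta^\epsilon_{\lfloor t/\epsilon\rfloor}\to\theta(t)$ in probability for each $t$. So there are $\epsilon_j\downarrow0$ such that

$$\mathbf P\bigl(|\theta^\epsilon_{\lfloor t_j/\epsilon\rfloor}-\theta(t_j)|>1/j\bigr)\le1/j\qquad\text{for }\epsilon\le\epsilon_j.$$

Take $n(\epsilon)=\lfloor t_j/\epsilon\rfloor$ for $\epsilon_{j+1}<\epsilon\le\epsilon_j$.

Thus the choice of stopping time can select any one of a continuum of different networks. The corollary concerns $\epsilon\to0$ and does not describe the long-run law of (1) at a fixed learning rate.

## Appendix – Proofs of the theorems

Sections A.1 to A.5 prove theorem 1. We reduce the error surface to a function on the sphere, show that a spiral can be prescribed there, and then follow the paths. Section A.6 proves theorem 2.

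### A.1 The radial profile

Let $\psi=\tanh$, and let $S$ be the unit sphere in $\mathbb R^3$ with normalized measure $\sigma$. Write $\alpha=\rho\omega$ and $x=r\eta$ with $\omega,\eta\in S$, and put $D=\rho\,\partial_\rho$. Positive constants $c,C$ may change from line to line.

Call a function on $S$ *admissible* if it is odd under both $\omega\mapsto-\omega$ and $\omega_1\mapsto-\omega_1$. Its spherical harmonic components are then admissible and have odd degree. For $f(r,\eta)$ admissible in $\eta$, define

$$Tf(\rho\omega)=\int_0^\infty\!\!\int_S\psi(\rho r\,\omega\cdot\eta)f(r,\eta)\,d\sigma(\eta)\,dr,\qquad \|f\|=\int_0^\infty(r^{-2}+r^3)\|f(r,\cdot)\|_{C^2}\,dr.$$

If $f=4\pi r^2p(r)\,m(r\eta)$, then $Tf(\alpha)=\mathbf E\,m(x)\psi(\alpha\cdot x)$.

For a function $J$ on $\mathbb R^3\setminus\{0\}$, let $[J]$ be the least $N$ such that, everywhere,

$$|J|+|DJ|+|D^2J|\le N|\omega_1|\min(\rho,1),\qquad|DJ-J|\le N|\omega_1|\rho^3,\qquad|DJ|\le N|\omega_1|\rho^{-2}.$$

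**Lemma 1.** $[Tf]\le C\|f\|$.

*Proof.* For an odd continuous kernel $k$ and admissible $w$, let $I(\omega)=\int k(t\,\omega\cdot\eta)w(\eta)\,d\sigma(\eta)$. This vanishes on the equator $\omega_1=0$. Write $\omega=O\omega'$, with $\omega'$ on the equator and $O$ a rotation through an angle at most $\pi|\omega_1|/2$. Then

$$I(\omega)=\int k(t\,\omega'\cdot\eta)\,(w\circ O-w)(\eta)\,d\sigma(\eta).$$

The function $w\circ O-w$ has Lipschitz constant at most $C|\omega_1|\|w\|_{C^2}$. Pairing $\eta$ with its reflection in the plane $\omega'^\perp$ gives

$$|I(\omega)|\le C|\omega_1|\,\|w\|_{C^2}\int_0^1|k(tz)|\,z\,dz.$$

The last integral is $O(\min(t,1))$ for $k(z)=(z\partial_z)^i\psi(z)$, $i=0,1,2$. It is $O(t^3)$ for $k=z\psi'-\psi$, and $O(t^{-2})$ for $k=z\psi'$. Put $t=\rho r$ and integrate in $r$. ∎

Let $X=x_1$. Its density $p_1(t)=2\pi\int_{|t|}^\infty p(r)r\,dr$ is bounded, positive and continuously differentiable. Define

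$$G(\rho)=\mathbf E\,\psi(\rho X)^2,\qquad g=\sqrt G,\qquad u_0(\rho)=\mathbf E\,\psi(X)\psi(\rho X),\qquad \kappa_g=\frac{Dg}{g}.$$

Both $g$ and $u_0$ are increasing and comparable to $\min(\rho,1)$.

**Lemma 2.** *There is $N_0>0$ with the following property. Let $H=u_0(\rho)\omega_1+J$, where $[J]\le N_0$ and, for some function $w$ on $S$,*

$$J=u_0(1)\,w,\qquad DJ=Du_0(1)\,w\qquad\text{at }\rho=1.\tag{5}$$

*Put $K=H/g$. Then, for $\omega_1>0$:*

*(i) $H$ is comparable to $\omega_1\min(\rho,1)$;*

*(ii) $DK$ has the sign of $1-\rho$, and at $\rho=1$ we have $DK=0$ and $D^2K<0$;*

*(iii) $DH>0$ for all $\rho$ beyond a bound independent of $\omega$.*

*Proof.* Let $\kappa(t)=t\psi'(t)/\psi(t)=2t/\sinh2t$, which decreases strictly in $|t|$. Let $\mathbf E_\rho$ be expectation with weight proportional to $\psi(\rho X)^2$, and let $Y_\rho=\psi(X)/\psi(\rho X)$. With $\kappa_0=Du_0/u_0$, we have

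$$\kappa_g=\mathbf E_\rho\,\kappa(\rho X),\qquad \kappa_0-\kappa_g=\frac{\operatorname{Cov}_\rho(\kappa(\rho X),Y_\rho)}{\mathbf E_\rho Y_\rho}.$$

The logarithmic derivative of $Y_\rho$ with respect to $\log|X|$ is $\kappa(X)-\kappa(\rho X)$. So $Y_\rho$ increases in $|X|$ if $\rho>1$ and decreases if $\rho<1$. By Chebyshev's covariance inequality, $\kappa_0-\kappa_g$ has the sign of $1-\rho$. Its derivative at $\rho=1$ is $-\operatorname{Var}_1\kappa(X)<0$.

As $\rho\to0$, dominated convergence gives

$$\frac{1-\kappa_g}{\rho^2}\to\frac23\frac{\mathbf EX^4}{\mathbf EX^2},\qquad\frac{1-\kappa_0}{\rho^2}\to\frac23\frac{\mathbf E\,\psi(X)X^3}{\mathbf E\,\psi(X)X}.$$

The second limit is strictly smaller, because $\psi(X)/X$ decreases in $|X|$. As $\rho\to\infty$,

$$\rho\,\kappa_g\to p_1(0)\int_{\mathbb R} t\psi\psi'\,dt>0,\qquad\rho^2Du_0\to p_1(0)\int_{\mathbb R} t^2\psi'\,dt>0.$$

Therefore $|Du_0-\kappa_gu_0|\ge c\,|1-\rho|\min(\rho^3,\rho^{-2})$.

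By (5), $DJ-\kappa_gJ$ vanishes at $\rho=1$. For small $\rho$, write it as $(DJ-J)+(1-\kappa_g)J$. The definition of $[J]$ and the above limits then give

$$|DJ-\kappa_gJ|\le C[J]\,|\omega_1|\,|1-\rho|\min(\rho^3,\rho^{-2}).$$

Since $g\,DK=(Du_0-\kappa_gu_0)\,\omega_1+DJ-\kappa_gJ$, (ii) follows for small $N_0$. Parts (i) and (iii) follow from $u_0\ge c\min(\rho,1)$ and from $Du_0\ge c\rho^{-2}$ for large $\rho$. ∎

For odd $n$, let $P_n$ be the Legendre polynomial and put $\lambda_n(t)=\int_0^1\psi(tz)P_n(z)\,dz$. The Funk–Hecke formula states that every spherical harmonic $Y$ of degree $n$ satisfies

$$\int_S\psi(t\,\omega\cdot\eta)Y(\eta)\,d\sigma(\eta)=\lambda_n(t)Y(\omega).\tag{6}$$

The next lemma is a ridge function representation of the kind used by Carroll & Dickinson (1989).

**Lemma 3.** *There is a function $u(\rho)$ with $u(1)=u_0(1)$, $Du(1)=Du_0(1)$ and $[u\,\omega_1]<\infty$ such that the following holds. For every admissible spherical polynomial $w$,*
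$$u_0(\rho)\omega_1+u(\rho)w(\omega)=Tf$$
*for some $f$ with $\|f\|<\infty$, where the $f(r,\cdot)$ are admissible spherical polynomials of bounded degree.*

*Proof.* We have $\psi=2\lambda_1+t\lambda_1'$. With $k=\psi p_1$, integration by parts gives

$$u_0(\rho)=\int_0^\infty2\,(k-rk')\,\lambda_1(\rho r)\,dr.$$

So $u_0\omega_1=Tf_0$ with $f_0=\bigl(2(\psi-r\psi')p_1+4\pi r^2\psi p\bigr)\eta_1$. This is $O(r^3)$ at zero, and $\|f_0\|<\infty$ by [B 1].

Next take a real $b\in C_c^\infty(0,\infty)$. There is a real odd Schwartz function $\nu$ with

$$\int\sin(\xi\cdot x)\,\nu(x)\,dx=b(|\xi|)\,w(\xi/|\xi|).$$

The Fourier transform commutes with orthogonal maps. Hence $\nu(r\,\cdot)$ is an admissible spherical polynomial of degree at most that of $w$, and $\|4\pi r^2\nu(r\eta)\|<\infty$. The identity $\psi(z)=\int_0^\infty\sin(tz)\,a(t)\,dt$, where $a(t)=1/\sinh(\pi t/2)$, yields

$$\int\psi(\alpha\cdot x)\,\nu(x)\,dx=u(\rho)\,w(\omega),\qquad u(\rho)=\int_0^\infty a(t)\,b(\rho t)\,dt.$$

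Now $u(1)=\int ab$ and $Du(1)=-\int(ta)'b$. The functions $a$ and $(ta)'$ are linearly independent, so $b$ can be chosen to give the required values. Taking $w=\omega_1$ in lemma 1 gives $[u\,\omega_1]<\infty$. ∎

### A.2 Prescribing the error surface on the unit sphere

The next lemma is where [B 2] enters.

**Lemma 4.** *There are a constant $C_0\ge1$ and a nondecreasing sequence $R_n\to\infty$, with $1\le R_n\le\sqrt n$ and $\sum 1/(nR_n)<\infty$, such that the following holds. For each odd $n$ there are smooth functions $b_n^0,b_n^1$, supported in $[R_n,64R_n]$ and bounded in modulus by $e^{C_0n/R_n}$, with*

$$\int_0^\infty (r\partial_r)^i\lambda_n(r)\;b_n^j(r)\,r^2p(r)\,dr=\delta_{ij},\qquad i,j\in\{0,1\}.$$

*Proof.* We first show that, for $t\ge1$,

$$\frac{e^{-\pi(n+1)/(2t)}}{(n+1)\,t}\le|\lambda_n(t)|\le Ct\,e^{-n/(2t)}.\tag{7}$$

The function $z\mapsto\psi(tz)$ is bounded by $1$ on $|\operatorname{Im}z|\le\pi/(4t)$. This strip contains the Bernstein ellipse with parameter $\varrho=1+\pi/(4t)\ge e^{1/(2t)}$. On $[-1,1]$ the function is therefore within $2\varrho^{1-n}/(\varrho-1)$ of a polynomial of degree less than $n$ (Trefethen, 2013, theorem 8.2). Orthogonality gives the upper bound.

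For the lower bound, use $\psi(z)=\sum_{j\ge1}2z/(z^2+\pi^2(j-\frac12)^2)$ and the formulas of Neumann and Heine (Whittaker & Watson, 1927, chapter 15):

$$\frac12\int_{-1}^1\frac{P_n(z)\,dz}{iy-z}=i^{-n-1}q_n(y),\qquad q_n(y)=\int_0^\infty\bigl(y+\sqrt{1+y^2}\cosh\tau\bigr)^{-n-1}d\tau,\qquad y>0.$$

For odd $n$ they give $|\lambda_n(t)|=(2/t)\sum_jq_n(\pi(j-\frac12)/t)$. Since $y+\sqrt{1+y^2}\cosh\tau\le e^{y+\tau}$, we have $q_n(y)\ge e^{-(n+1)y}/(n+1)$. The term $j=1$ proves (7).

Let $h=\log^+(1/p)$. Let $R_n$ be the largest $R\in[1,\sqrt n]$ with $h(64R)\le\sqrt n$, and put $R_n=1$ if there is none. This sequence is nondecreasing and tends to infinity. If $R_n<R$, then $n<\max(R^2,h(64R)^2)$. Hence, by [B 2],

$$\sum_n\frac1{nR_n}=\int_1^\infty R^{-2}\sum_{n:R_n<R}\frac1n\,dR\le\int_1^\infty\frac{1+2\log R+2\log^+h(64R)}{R^2}\,dR<\infty.$$

Now let $n$ be large and $R=R_n$, so that $n/R\ge\sqrt n$. Put $L=\log|\lambda_n|$, which is nonpositive. By (7),

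$$L(R)-2L(8R)+L(64R)\le-\Bigl(\frac12-\frac\pi8\Bigr)\frac nR+O(\log n)\le-1.\tag{8}$$

Consider the restrictions of $1/(r^3p\lambda_n)$ to $[R,8R]$ and to $[8R,64R]$. Both are bounded by $e^{Cn/R}$, by (7) and because $h(64R)\le n/R$. Their integrals against $\lambda_nr^2p$ both equal $\log8$. Their integrals against $r\lambda_n'\,r^2p$ are $L(8R)-L(R)$ and $L(64R)-L(8R)$.

The resulting $2\times2$ matrix has entries $O(n)$, and by (8) its determinant has modulus at least $\log8$. Approximate the two functions by smooth ones, keeping the same bound and support in $[R,64R]$, so that the determinant has modulus at least $1$. Inverting the matrix gives $b_n^0$ and $b_n^1$.

For the finitely many remaining $n$, it suffices that $\lambda_n$ and $r\lambda_n'$ be linearly independent on $[R_n,64R_n]$. Otherwise, by analyticity, $\lambda_n$ would be a multiple of a power of $r$ on $(0,\infty)$. This is impossible for a bounded nonzero function that tends to $0$ at the origin. ∎

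Write $w_n$ for the harmonic component of degree $n$ of $w$. Let $\mathcal B$ be the Banach space of admissible functions with

$$\|w\|_{\mathcal B}=\sum_n e^{C_0n/R_n}\|w_n\|_{C^2}<\infty.$$

Since $n/R_n\ge\sqrt n$ and $\|w_n\|_{C^j}\le C_jn^{j+1}\|w_n\|_{L^2}$, this space embeds continuously in $C^\infty(S)$.

Given $A^0,A^1\in\mathcal B$, put

$$\tilde m(r\eta)=\frac1{4\pi}\sum_n\bigl(b_n^0(r)A^0_n(\eta)+b_n^1(r)A^1_n(\eta)\bigr).$$

The sum is locally finite, so $\tilde m$ is smooth on $\mathbb R^3$. It is also bounded. By (6) and lemma 4, the function $\tilde f=4\pi r^2p\,\tilde m$ satisfies

$$T\tilde f=A^0,\quad DT\tilde f=A^1\quad\text{at }\rho=1,\qquad\|\tilde f\|\le C\bigl(\|A^0\|_{\mathcal B}+\|A^1\|_{\mathcal B}\bigr).\tag{9}$$

### A.3 A spiral in $\mathcal B$

**Lemma 5.** *There is a class $\mathcal C$ of smooth functions that contains the analytic functions and is closed under sums, products and composition, with two further properties.*

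*(i) It contains a nondecreasing $\Lambda:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.*

*(ii) Every admissible function on $S$ of class $\mathcal C$ belongs to $\mathcal B$.*

*Proof.* For $j\ge1$ choose $\delta_j>0$ with $\sum_n\min(1/R_n,\delta_j)/n\le2^{-j}$. Define $\mu_n$ by $1/\mu_n=\sum_j\min(1/R_n,\delta_j)$. Then $\mu_n\ge1$ is nondecreasing, $\sum1/(n\mu_n)\le1$, and $\mu_n/R_n\to0$.

Let $M_k=k!\,\mu_1\cdots\mu_k$. Let $\mathcal C$ consist of the functions satisfying bounds $|\partial^\nu w|\le A^{|\nu|+1}M_{|\nu|}$ on compact sets. The closure properties hold because $M_k/k!$ is log-convex (Bierstone & Milman, 2004, section 4).

Since $\sum M_{k-1}/M_k<\infty$, the Denjoy–Carleman theorem gives a nonzero compactly supported function on $\mathbb R$ in $\mathcal C$ (Hörmander, 1983, section 1.3). Square it, rescale so that the convex hull of its support is $[0,1]$, integrate and normalize. This gives $\Lambda$.

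For (ii), extend $w$ to be homogeneous of degree zero. On $S$, the $j$-th power of the Euclidean Laplacian multiplies $w_n$ by $\prod_{i<j}\bigl(2i(2i-1)-n(n+1)\bigr)$. If $k=2j\le n/2$, each factor has modulus at least $n^2/2$. Thus, for some $A\ge1$,

$$\|w_n\|_{L^2}\le A\,(Ak\mu_n/n)^k.$$

Taking for $k$ the largest even integer not exceeding $n/(eA\mu_n)$ gives $\|w_n\|_{L^2}\le Ce^{-cn/\mu_n}$. As $\mu_n=o(R_n)$, it follows that $w\in\mathcal B$. ∎

Fix $0<\delta\le1/6$. On the hemisphere $\omega_1>0$, let $\varphi$ be the longitude about the first axis, and put $s=\omega_1-(1-\delta)$. Let $\Gamma$ be the circle $s=0$. Define

$$\zeta(s)=\Lambda\Bigl(\frac{\log(\delta/(3|s|))}{2\sup\Lambda'}\Bigr),\qquad\tau=2\varphi+2\log|s|,\qquad U=|s|\exp(\zeta(s)\sin\tau),$$

with $U=0$ on $\Gamma$. Then $\zeta=1$ near $s=0$, $\zeta=0$ for $|s|\ge\delta/3$, and $|s\zeta'|\le1/2$. Off $\Gamma$ the function $U$ is of class $\mathcal C$, and

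$$\partial_\varphi\log U=2\zeta\cos\tau,\qquad s\,\partial_s\log U=1+2\zeta\cos\tau+s\zeta'\sin\tau.\tag{10}$$

These two expressions never vanish together. So the only critical point of $U$ off $\Gamma$ is the pole $(1,0,0)$. Near the pole $U=s$, so it is a nondegenerate maximum.

We now flatten $U$ without changing its gradient lines.

**Lemma 6.** *There is $v\in\mathcal B$ with $|v-\omega_1|\le8\delta|\omega_1|$ such that $v=1-\delta-\chi(U)$ on $\omega_1>0$, where $\chi(0)=0$ and $\chi'>0$ on $(0,\infty)$. All derivatives of $v$ vanish on $\Gamma$.*

*Proof.* Put

$$\chi_0(t)=t\,\Lambda(t/\delta-1),\qquad\chi_j(t)=t\,\Lambda(2^jt/\delta-1)\bigl(1-\Lambda(2t/\delta-3)\bigr),\quad j\ge1.$$

The functions $1-\delta-\chi_0(U)$ and $\chi_j(U)$, $j\ge1$, are constant near $\Gamma$. Near the equator they equal $\omega_1$ and $0$, respectively. They are invariant under $\varphi\mapsto\varphi+\pi$. Their odd extensions to $S$ are therefore admissible and of class $\mathcal C$, and so lie in $\mathcal B$.

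Let $\chi=\chi_0+\sum_{j\ge1}c_j\chi_j$. Choose the $c_j>0$ so small that this series converges in $C^\infty$, the corresponding series for $v$ converges in $\mathcal B$, and $\sum c_j\sup|\chi_j'|<\Lambda(1/2)$.

On $(0,3\delta/2]$ all the $\chi_j'$ are nonnegative, and at each point some are positive. For $t\ge3\delta/2$ we have $\chi_0'\ge\Lambda(1/2)$. Hence $\chi'>0$ on $(0,\infty)$.

Since $\chi(t)=t$ for $t\ge2\delta$, we have $v=\omega_1$ where $s\le-2\delta$. On the rest of the hemisphere, $U\le2\delta$ and $\omega_1\ge1/2$, so $|v-\omega_1|\le4\delta\le8\delta\omega_1$. The last assertion follows from convergence in $C^\infty(S)$. ∎

### A.4 The target

Put $w=v-\omega_1$. Since $[uw]\le8\delta\,[u\,\omega_1]$, we may fix $\delta$ so that $[uw]\le N_0/2$. Let $\delta'>0$ be small. Split $w=w^-+w^+$, where $w^-$ is an admissible spherical polynomial and $\|w^+\|_{\mathcal B}\le\delta'$.

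By lemma 3, $u_0\omega_1+uw^-=Tf_1$, where $f_1$ is a finite sum of radial functions times admissible spherical harmonics. Approximating the radial functions gives $f_2=4\pi r^2p\,m_2$ with $m_2\in C_c^\infty(\mathbb R^3\setminus\{0\})$ and $\|f_1-f_2\|\le\delta'$. At $\rho=1$, the functions $T(f_1-f_2)$ and $DT(f_1-f_2)$ lie in a fixed finite-dimensional space. We can therefore also make their $\mathcal B$-norms at most $\delta'$.

Apply (9) with

$$A^i=D^iu_0(1)\,w^++D^iT(f_1-f_2)\big|_{\rho=1},\qquad i=0,1.$$

Then $T(f_2+\tilde f)=u_0\omega_1+J$, where

$$J=uw-uw^+-T(f_1-f_2)+T\tilde f.$$

This $J$ satisfies (5). As $w^+$ vanishes on the equator, $|w^+|\le C\delta'|\omega_1|$. By lemma 1 and (9), $[J]\le N_0/2+C\delta'$, which is at most $N_0$ for small $\delta'$.

Let $m$ be a positive multiple of $m_2+\tilde m$ with $|m|\le1$. From now on put

$$H(\alpha)=\mathbf E\,m(x)\psi(\alpha\cdot x),\qquad K=H/g.$$

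The conclusions of lemma 2 survive multiplication by a positive constant, so they hold for $H$. Moreover, $H$ is odd in $\alpha$ and in $\alpha_1$. At $\rho=1$, both $H$ and $DH$ are positive multiples of $v$.

### A.5 The solution paths

By [B 1], $\Phi$ is of class $C^4$. With $\gamma=\beta g(\rho)$,

$$\Phi-\Phi(0)=\tfrac12\beta^2G-\beta H=\tfrac12(\gamma-K)^2-\tfrac12K^2,\tag{11}$$

where the last form is used for $\alpha\neq0$. By lemma 2(i), $K$ is bounded, $H$ has the sign of $\alpha_1$, and $\partial H/\partial\alpha_1>0$ on the plane $\alpha_1=0$. Writing $\nabla_S$ for the gradient on $S$, equation (2) becomes

$$\dot\beta=H-\beta G,\qquad\rho\dot\rho=\beta\,DH-\beta^2\kappa_gG,\qquad\dot\omega=\beta\rho^{-2}\nabla_SH.$$

**Minimizers.** By lemma 2(ii) and lemma 6, $K$ is maximal exactly where $\rho=1$ and $\omega\in\Gamma$. By (11), the minimizers of $\Phi$ are two circles $\pm Z$ as stated. By lemma 2(ii) again, $|K|$ stays bounded away from its maximum outside $1/2\le\rho\le2$. Level sets near the minimum are therefore compact. This proves (a).

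**Boundedness.** The vector field does not point outward on the boundary of $\{\alpha_1\ge0,\ \beta\ge0\}$. So this set and its negative are forward invariant. Hence either $\alpha_1\beta<0$ for all $t$, or $\alpha_1\beta\ge0$ for all large $t$.

In the first case $|\beta|$ decreases. By lemma 2(iii), $\dot\rho<0$ whenever $\rho$ is large. The path is thus bounded.

In the second case, $\gamma$ is bounded by (11). Put

$$V=W(\rho)-\tfrac12\beta^2,\qquad W(\rho)=\int_0^\rho\frac{r\,dr}{\kappa_g(r)}\ge\tfrac12\rho^2.$$

Direct substitution gives

$$\dot V=\frac{\beta\,(DH-\kappa_gH)}{\kappa_g}=\frac{\gamma\,DK}{\kappa_g},$$

and $\dot V=0$ at $\alpha=0$. By lemma 2(ii), $\dot V\le0$ for $\rho\ge1$ and $\dot V\ge0$ for $\rho\le1$.

If $V>W(1)$, then $\rho>1$, so $V$ is bounded above. If $V$ is very negative, then $|\beta|$ is large, and boundedness of $\gamma$ forces $\rho<1$. So $V$ is also bounded below. Finally, bounds on $V$ and $\gamma$ bound both $\rho$ and $\beta$. This proves (b).

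**Saddles.** There is no equilibrium with $\alpha=0$ and $\beta\ne0$, since $\nabla H(0)\neq0$. The equilibria with $\beta=0$ form the plane $E=\{\alpha_1=\beta=0\}$. All others satisfy $\gamma=K\neq0$ and $\nabla K=0$, so $\rho=1$ and $\nabla_Sv=0$. They are the circles $\pm Z$ and two points with $\alpha=\pm(1,0,0)$.

At these two points the Hessian of $\Phi$ has a negative eigenvalue, since $v$ has a nondegenerate local minimum at the pole. On $E$, the Hessian in $(\alpha_1,\beta)$ has determinant $-(\partial H/\partial\alpha_1)^2<0$, so again there is a negative eigenvalue. This also gives, near compact subsets of $E$,

$$|\nabla\Phi|\ge c\,(|\alpha_1|+|\beta|)\ge c'\,|\Phi-\Phi(0)|^{1/2}.$$

A path whose limit set lies in $E$ therefore has finite length and converges.

Each equilibrium with a negative Hessian eigenvalue has a neighborhood in which all orbits that stay forever lie on a $C^1$ submanifold of positive codimension. This is the center-stable manifold theorem (Shub, 1987, theorem III.7), applied to the time-one map. A countable cover shows that the initial values converging to such equilibria form a null set, as in Panageas & Piliouras (2017).

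The limit set of a bounded path is a connected set of equilibria. Hence almost every path is nonconstant and approaches $Z$ or $-Z$. By the symmetry $\theta\mapsto-\theta$, it suffices to treat $Z$.

**Fast and slow approach.** Near $Z$ use the coordinates $\omega$ and $z=(\rho-1,\beta-\beta_*)$. On $Z$ the block $B=\partial_z^2\Phi$ is positive definite, by (11) and lemma 2(ii). Say $B\ge\lambda I$ with $\lambda>0$. All other second derivatives of $\Phi$ vanish on $Z$, because $H$ and $DH$ are multiples of $v$ at $\rho=1$ and $v$ is flat on $\Gamma$.

Along a nonconstant path approaching $Z$, put $A=|\partial_z\Phi|^2$ and $Q=|\nabla_S\Phi|^2$. Then $A+Q>0$ and, as $t\to\infty$,

$$\dot A\le-2\lambda A+o(A+Q),\qquad\dot Q=o(A+Q).$$

The ratio $\varrho=A/(A+Q)$ thus satisfies $\dot\varrho\le-2\lambda\varrho(1-\varrho)+o(1)$. It follows that $\varrho\to1$ or $\varrho\to0$.

**The case $\varrho\to1$ occurs only on a null set.** In this case $A+Q=O(e^{-\lambda t})$, so the distance to $Z$ is $O(e^{-\lambda t/2})$. Use coordinates $(\varphi,s,z)$, with $\varphi$ lifted to $\mathbb R$. On $Z$ the Jacobian of the vector field is $-\operatorname{diag}(0,0,B(\varphi))$.

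For small $\delta''>0$, let $\Sigma$ be the set of initial values whose paths satisfy $|(s,z)(t)|\le\delta''e^{-\lambda t/2}$ for all $t\ge0$. The difference $\Delta$ of two such paths obeys

$$\dot\Delta=-\operatorname{diag}(0,0,\bar B(t))\,\Delta+O(\delta''e^{-\lambda t/2})\,\Delta,$$

where $\bar B(t)$ is an average of the matrices $B(\varphi)$ and is positive definite. Gronwall's inequality gives $|\Delta(t)|\le2|\Delta(0)|$. The $s$-component of $\Delta$ tends to zero, so integrating its equation gives

$$|\Delta_s(0)|\le C\delta''|\Delta(0)|\le\tfrac12|\Delta(0)|.$$

Thus $\Sigma$ lies in a Lipschitz graph over $(\varphi,z)$ and is a null set. Every path with $\varrho\to1$ is in $\Sigma$ at some integer time, and preimages of null sets under the flow are null.

**The case $\varrho\to0$ forces winding.** For $\omega$ near $\Gamma$, the derivative $\partial_z\Phi$ vanishes at $\rho=1$, $\beta=H(\omega)/G(1)$. Since $\Phi$ is uniformly convex in $z$ near $Z$, we get $|\rho-1|\le C\sqrt A=o(\sqrt Q)$. For a constant $c_1>0$, therefore,

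$$-\nabla_S\Phi=\beta\,\nabla_SH(\rho\omega)=\beta c_1\nabla_Sv+o(|\nabla_S\Phi|).$$

For large $t$ this implies $\nabla_Sv\ne0$, hence $s\ne0$. It also gives $\dot\omega\neq0$ and

$$\frac{\dot\omega}{|\dot\omega|}=-\frac{\nabla_SU}{|\nabla_SU|}+o(1).\tag{12}$$

Follow $\varphi$ and $\tau$ continuously along the path. At a late time with $\tau\in\pi+2\pi\mathbb Z$, (10) gives

$$-\nabla_S\log U=\frac{\nabla_Ss}{s}+2\nabla_S\varphi,\qquad\nabla_S\tau=\frac{2\nabla_Ss}{s}+2\nabla_S\varphi.$$

The angle between these two vectors tends to zero as $s\to0$. By (12), $\dot\tau>0$ at every sufficiently late such time. So $\tau$ eventually cannot cross $\pi+2\pi\mathbb Z$ downward, and it is bounded below. Since $s\to0$,

$$\varphi=\tau/2-\log|s|\to+\infty.$$

The path approaches $Z$ and winds around it infinitely often, so its limit set is all of $Z$. This proves (c) and completes the proof of theorem 1. ∎

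### A.6 Proof of theorem 2

Fix a compact box of weights. Each $\psi_h$ is bounded and Lipschitz on a strip. A complex perturbation of $\theta$ of size $c/(1+|x|)$ therefore keeps the arguments of $\mathcal G$ within $O(c)$ of a fixed compact real set. For small $c$, the function $F(x,\cdot)$ is thus holomorphic on a polydisc of this radius about each point of the box, with a bound independent of $x$.

By Cauchy's estimates, the derivatives of order $j$ of $F$ and of $F\cdot F$ are at most $C^{j+1}j!\,(1+|x|)^j$. Differentiating under the expectation and using Schwarz's inequality, we find that $\Phi$ is smooth and

$$|\partial^\nu\Phi|\le C^{j+1}M_j\quad\text{for }|\nu|=j,\qquad M_j=j!\,\bigl(\mathbf E(1+|x|)^{2j}\bigr)^{1/2}.$$

The sequence $M_j/j!$ starts at $1$, is nondecreasing, and is log-convex. Also $M_j^{1/j}\le j\,(1+\|x\|_{2j})$. By [C 2] and the monotonicity of $\|x\|_j$, we have $\sum M_j^{-1/j}=\infty$. Carleman's inequality then gives $\sum M_{j-1}/M_j=\infty$.

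Rolin, Speissegger & Wilkie (2003) prove that, for a sequence with these properties, the restrictions to compact boxes of all functions obeying such derivative bounds are definable in one polynomially bounded o-minimal structure.

Kurdyka (1998, theorem 1) proves the following for a positive differentiable definable function $f$ on a bounded open set. There is a positive increasing definable $C^1$ function $\Psi$ such that $\Psi'(f)\,|\nabla f|\ge c$ wherever $f$ is small. We apply this to $f=|\Phi-\Phi(\theta^*)|$, on the part of an open box where it is nonzero.

In a polynomially bounded structure, $\Psi'$ is asymptotic to a multiple of a power at $0$ (Miller, 1994). As $\Psi'$ is integrable there, $\Psi'(t)\le Ct^{-\vartheta}$ for some $\vartheta\in(0,1)$. This gives the stated inequality, on any bounded box, wherever $\Phi$ is close to $\Phi(\theta^*)$.

Finally, let $\theta(t)$ be a bounded nonconstant solution and let $\theta^*$ be a point of its limit set. Then $\Phi(\theta(t))$ decreases strictly to $\Phi(\theta^*)$. For large $t$,

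$$\frac d{dt}\bigl(\Phi(\theta(t))-\Phi(\theta^*)\bigr)^{1-\vartheta}\le-c\,|\dot\theta(t)|.$$

The path therefore has finite length and converges, and its limit is an equilibrium. ∎

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, **16**, 531–547.

Bierstone, E., & Milman, P. D. (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, **10**, 1–28.

Carroll, S. M., & Dickinson, B. W. (1989). Construction of neural nets using the Radon transform. In *Proceedings of the International Joint Conference on Neural Networks* (pp. I: 607–611).

Curry, H. B. (1944). The method of steepest descent for non-linear minimization problems. *Quarterly of Applied Mathematics*, **2**, 258–261.

Dereich, S., & Kassing, S. (2021). *Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes*. arXiv:2102.09385.

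Gallon, D., Jentzen, A., & Lindner, F. (2022). *Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks*. arXiv:2211.15641.

Hörmander, L. (1983). *The analysis of linear partial differential operators I*. Berlin: Springer.

Isobe, N. (2023). *A convergence result of a continuous model of deep learning via a Łojasiewicz–Simon inequality*. arXiv:2311.15365.

Kuan, C.-M., & Hornik, K. (1990). *Convergence of learning algorithms with constant learning rates*. BEBR Faculty Working Paper 90-1716, University of Illinois at Urbana-Champaign.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48**, 769–783.

Levinson, N. (1940). *Gap and density theorems*. New York: American Mathematical Society.

Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983* (pp. 115–117). Università di Bologna.

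Miller, C. (1994). Exponentiation is hard to avoid. *Proceedings of the American Mathematical Society*, **122**, 257–259.

Palis, J., & de Melo, W. (1982). *Geometric theory of dynamical systems*. New York: Springer.

Panageas, I., & Piliouras, G. (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. In *Innovations in Theoretical Computer Science*.

Rolin, J.-P., Speissegger, P., & Wilkie, A. J. (2003). Quasianalytic Denjoy–Carleman classes and o-minimality. *Journal of the American Mathematical Society*, **16**, 751–777.

Shub, M. (1987). *Global stability of dynamical systems*. New York: Springer.

Tadić, V. B. (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Processes and their Applications*, **125**, 1715–1755.

Trefethen, L. N. (2013). *Approximation theory and approximation practice*. Philadelphia: SIAM.

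Whittaker, E. T., & Watson, G. N. (1927). *A course of modern analysis* (4th ed.). Cambridge University Press.
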